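# Two-Dimensional Visual Search with Square Inspection Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A target is placed uniformly at random in one of the $M\times M$ segments of an image. A player inspects one region at a time, receives noisy outcomes, and pays a penalty $L$ for a wrong declaration. The noise is assumed to be symmetric, not to improve as the region grows, and to leave a capacity bounded away from zero for regions covering up to half of the image.**

**When the log-likelihood ratios have a bounded moment of order $\gamma>2$, the optimal expected total cost is determined to within a constant independent of $M$ and $L$. For $1<\gamma\le2$, the remainder is $o(\log LM)$. No continuity of the noise in the region size is needed. The lower bound allows arbitrary regions, whereas the matching policy inspects only squares and takes $O(M^2)$ operations per step.**

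## I. Introduction

This paper studies the visual search problem of Naghshvar and Javidi [1], in which a player locates a target in an $M\times M$ image through inspections whose noise depends on the inspected area. The problem is related to noisy binary search, the twenty questions game, and coding with feedback. The lower and upper bounds on the optimal cost in [1] have the leading terms

$$\frac{\log M^2}{C_{\max}}+\frac{\log L}{D_{\max}}\qquad\text{and}\qquad\frac{\log M^2}{C_{\min}}+\frac{\log L}{D_{\max}}.\tag{1}$$

Here $C_{\max}$ and $D_{\max}$ are the limiting capacity and divergence for inspecting one segment, and $C_{\min}$ is the limiting capacity for inspecting half of the image. Two questions were left open: what the optimal cost is, and whether the upper bound survives when only rectangles or squares may be inspected.

For noise that depends continuously on the relative size of the region, Kaspi, Shayevitz, and Javidi [2] attained the first expression in (1) using random disconnected regions. Chiu and Javidi [3] attained it with intervals, in one dimension and under Bernoulli noise. Both results are of first order. Second-order achievability bounds with unconstrained regions appear in [4], [5]. With unconstrained regions and size-independent noise, the problem is variable-length coding with feedback [6], [7], whose logarithmic second-order term was recently identified by Yavas [8].

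Under the assumptions of [1] and a positive lower bound on the capacity for half of the image, we show that the optimal cost is

$$\min\Big\{L,\ \sum_{i\ge0:\,2^i\le M^2/2}\frac1{C_{2^i}}+\frac{\log L}{D_1}\Big\}$$

up to a remainder. Here $C_m$ is the capacity for a region of $m$ segments and $D_1$ is the divergence for one segment. The remainder is $O(1)$ if the moment assumption of [1] holds with an exponent above two, and is $o(\log LM)$ in any case. This cost is attained with squares alone. To our knowledge, neither the sum over sizes nor the optimality of squares, even to first order, was known.

The policy builds on Horstein's bisection of the posterior [9] and on the randomization between adjacent cuts of Burnashev and Zigangirov [10]. Its closest predecessor is the dyadic posterior matching of [3], from which we take the ideas of working near the smallest dyadic set of large belief and of analyzing the belief at coarse resolutions. The lower bound splits the search at a threshold crossing, in the manner of Berlin et al. [11].

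Section II describes the model and Section III defines the policy. Section IV-A states the bounds, and Section IV-B treats inspection constraints and complexity. Section V lists open questions. All proofs are in the Appendix.

*Notation:* Logarithms have base 2, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, $x^+=\max\{x,0\}$, and $x\wedge y=\min\{x,y\}$. We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$.

## II. Problem Formulation

Let $M\ge2$, $N:=M^2$, and $\Omega:=\{1,\dots,M\}^2$. The target $\theta$ is uniform on $\Omega$. At time $t=0,1,\dots$ the player selects a nonempty region $A(t)$ from a collection $\mathcal A$ of subsets of $\Omega$. If $|A(t)|=m$, then, given $\theta$ and the past, the outcome $Z(t)$ has density $f_m$ when $\theta\in A(t)$ and $\bar f_m$ otherwise. The densities are known and may depend on $M$.

At a stopping time $\tau$ the player declares $\hat\theta$. For $L>1$, the cost of a policy $\pi$ is

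$$V_\pi:=\mathbb E[\tau]+L\,\mathrm{Pe},\qquad \mathrm{Pe}:=P(\hat\theta\ne\theta).$$

Its infimum over policies with regions in $\mathcal A$ is denoted by $V^*(\mathcal A)$. A *square* is a block of $\lambda\times\lambda$ adjacent segments lying inside the image.

Let $\mathcal F_t$ be the history of the first $t$ inspections. The belief, or *mass*, of $s\subseteq\Omega$ is $\rho_t(s):=P(\theta\in s\mid\mathcal F_t)$, and $\rho_t(A|s):=\rho_t(A\cap s)/\rho_t(s)$.

**Remark 1.** Policies may be randomized. This does not change $V^*(\mathcal A)$, because some value of the random seed costs no more than the average.

## III. The Sliding-Square Policy

### A. Strips and Scale

Let $n:=\lceil\log M\rceil$. For $0\le k\le n$, the *level-$k$ intervals* are the nonempty sets

$$\{x:\ \lfloor iM2^{-k}\rfloor<x\le\lfloor (i+1)M2^{-k}\rfloor\},\qquad 0\le i<2^k.$$

They form nested partitions of $\{1,\dots,M\}$, ending with singletons. Their lengths are $\lfloor M2^{-k}\rfloor$ or $\lceil M2^{-k}\rceil$ and lie in $[M2^{-k-1},M2^{1-k}]$. A vertical (horizontal) *strip* of level $k$ is the set of segments whose column (row) lies in a given level-$k$ interval.

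**Definition 1.** A strip is *heavy* if its mass is at least $0.99$. For each of the two directions, take the largest level that has a heavy strip. The smaller of these two levels is the *scale* $S_t$. If $S_t<n$, step $t$ is *vertical* when the vertical direction attains the minimum, and *horizontal* otherwise.

### B. Inspection Rule

We describe a vertical step of scale $j$. Horizontal steps are obtained by exchanging rows and columns.

Let $X$ be the heavy vertical strip of level $j$, and let $X'\subset X$ be a level-$(j+1)$ strip of largest mass. Then $0.495\le\rho_t(X')<0.99$. Let $G$ be the heavy horizontal strip of level $(j-1)^+$ and let $\lambda$ be its height. Then $\lambda\le4M2^{-j}$, and $\lambda$ is at least the width of $X$. The step is *regular* if the image has at least $\lambda$ columns on each side of $X$, and *exceptional* otherwise.

In a regular step, slide a $\lambda\times\lambda$ square along $G$ to the right, starting immediately to the left of $X$. Its mass is at most $0.01$ at the start, and at least $0.98$ when it covers $X\cap G$. Let $A_1^-$ be its first position with mass at least $\frac12$, and let $A_0^-$ be the preceding position. Define $A_1^+$ and $A_0^+$ in the same way by sliding in from the right.

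**Definition 2.** Policy $\pi_{SQ}$ stops and declares a segment as soon as that segment has mass at least $L/(1+L)$. Until then:

1. If $S_t=n$, it inspects the segment where the heavy row and column meet (a *confirming* step).
2. In a regular step, it inspects one of $A_0^-,A_1^-,A_0^+,A_1^+$, chosen uniformly at random.
3. In an exceptional step, it inspects a square of largest mass among those inside $X'$ whose side equals the width of $X'$.

Every inspected region is a square of at most $\lceil M/2\rceil^2\le N/2$ segments.

## IV. Main Results

Let $C_m:=D(f_m\|\frac12f_m+\frac12\bar f_m)$ and $D_1:=D(f_1\|\bar f_1)$. The first three assumptions are those of [1].

**Assumption 1.** *For each $m$ there is $z_0$ with $f_m(z)=\bar f_m(z_0-z)$ for all $z$.*

**Assumption 2.** *For each $\alpha\in[0,1]$, $D(f_m\|\alpha f_m+(1-\alpha)\bar f_m)$ is nonincreasing in $m$.*

**Assumption 3.** *There are $\gamma>1$ and $\xi<\infty$ with $\int f_m|\log(f_m/\bar f_m)|^\gamma\le\xi$ for all $m$ and $M$.*

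**Assumption 4.** *There is $c_0>0$ with $C_{\lfloor N/2\rfloor}\ge c_0$ for all $M$.*

Assumption 4 is the uniform version of the condition $C_{\min}>0$, without which the upper bound in (1) is vacuous.

### A. Lower and Upper Bounds

Let $b:=\lfloor\log N\rfloor-1$, and define

$$T:=\sum_{i=0}^{b}\frac1{C_{2^i}},\qquad V^\circ:=\min\Big\{L,\ T+\frac{\log L}{D_1}\Big\},\qquad \Delta:=\sum_{x=1}^{\lceil\log LN\rceil}x^{1-\gamma}.$$

The quantity $\Delta$ is bounded if $\gamma>2$. It is $O(\log\log LN)$ if $\gamma=2$, and $O((\log LN)^{2-\gamma})$ if $\gamma<2$. Throughout, $K$ denotes finite constants that depend only on $(\gamma,\xi,c_0)$.

**Theorem 1 (Lower Bound).** *Under Assumptions 1–4, for all $M\ge2$ and $L>1$, every policy $\pi$, with regions of any shape, satisfies*

$$V_\pi\ge V^\circ-K\Delta.$$

**Theorem 2 (Upper Bound).** *Under Assumptions 1–4, for all $M\ge2$ and $L>1$,*

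$$V_{\pi_{SQ}}\le T+\frac{\log L}{D_1}+K\Delta.$$

Guessing without any inspection costs less than $L$, so the two theorems match.

**Corollary 1.** *Under Assumptions 1–4, if $\mathcal A$ contains all squares, then $|V^*(\mathcal A)-V^\circ|\le K\Delta$. In particular, if $\gamma>2$, restricting the player to squares or to rectangles raises the optimal cost by at most a constant independent of $M$ and $L$.*

**Remark 2.** The minimum with $L$ cannot be dropped. For the same reason, the lower bound in (1) does not apply when $L=o(\log M)$.

The following examples compare $T$ with the coefficients in (1).

**Example 1.** Let Assumptions 1–4 hold with $C_m=c(m/N)$ for a fixed nonincreasing function $c$, as in the Bernoulli and Gaussian examples of [1]. Then $C_{\max}=c(0+)$ and

$$T=\frac{\log N}{C_{\max}}+\sum_{k=1}^{\lfloor\log N\rfloor}\Big(\frac1{c(2^{-k})}-\frac1{C_{\max}}\Big)+O(1).$$

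The sum is $o(\log N)$, so squares attain the first expression in (1). The sum is bounded if and only if $\int_0^{1/2}(C_{\max}-c(r))\,dr/r<\infty$. Otherwise it is an unbounded second-order term. For instance, it has order $\log\log M$ when $C_{\max}-c(r)$ has order $1/\log(1/r)$.

**Example 2.** Let $f_m$ and $\bar f_m$ be Gaussian with means $1$ and $0$ and variance $1+u$, where $u=\log m/\log N$. Write $c(u)$ for the corresponding capacity. Assumptions 1–4 hold for every $\gamma$, and

$$T=\log N\int_0^1\frac{du}{c(u)}+O(1).$$

The integral lies strictly between $1/C_{\max}$ and $1/C_{\min}$, so neither coefficient in (1) is the true one.

### B. Inspection Constraints and Computational Complexity

Since $T\le\log N/C_{\lfloor N/2\rfloor}$, Theorem 2 shows that the upper bound in (1) is achievable with squares. This answers the question in [1] about rectangles and squares, although with a different policy from the one studied there.

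A step of $\pi_{SQ}$ needs a Bayes update and a table of cumulative masses, hence $O(M^2)$ arithmetic operations. This is the order needed by the maximum likelihood policy of [1]. At scale $j<n$ there are at most $5M2^j$ squares that $\pi_{SQ}$ can select. Including single segments, it therefore draws on a fixed collection of at most $11M^2$ regions.

When $M$ is a power of two, another natural collection of $O(M^2)$ squares is the *quadtree*, whose members are the intersections of a vertical and a horizontal strip of the same level. These squares do not suffice.

**Proposition 1.** *Let $M$ be a power of two, and let Assumptions 1–4 hold with $(f_m,\bar f_m)=(f,\bar f)$ and $C_m=C$ for all $m$ and $M$. Put $\beta:=D(\frac14f+\frac34\bar f\,\|\,\frac12f+\frac12\bar f)>0$. If $\mathcal A$ is the quadtree and $L\ge2\log N/C$, then*

$$V^*(\mathcal A)\ge\frac{(1+3\beta/8)\log N-1}{C}.$$

If also $\log L=o(\log M)$, this exceeds the cost of $\pi_{SQ}$ by a constant factor for large $M$.

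## V. Discussion and Future Work

Under Assumptions 1–4 with $\gamma>2$, the optimal cost has been found to within a constant, and squares attain it. Each halving of the uncertainty is paid for at the capacity of a region of the corresponding size.

The constants have not been optimized, and the results do not compare policies at small $M$. We do not know whether the Extrinsic Jensen–Shannon policy of [1], restricted to squares, has the same guarantee, or whether $\Delta$ is the right remainder for $\gamma\le2$. Asymmetric noise and curved regions such as discs are also not covered.

## Appendix

### A. Preliminaries

Sums over time run over $t<\tau$, and a first time that does not occur by $\tau$ is set to $\infty$. We write $P_s$ and $\mathbb E_s$ for conditioning on $\theta\in s$. For a region of size $m$, let $q_\alpha:=\alpha f_m+(1-\alpha)\bar f_m$. Under $P_s$, given $\mathcal F_t$ and $A(t)$, the outcome has density $q_\alpha$ with $\alpha=\rho_t(A(t)|s)$.

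By Assumption 1, divergences and moments are unchanged when $f_m$ and $\bar f_m$ are exchanged. By Assumption 2, $C_m$ is nonincreasing and $D(f_m\|\bar f_m)\le D_1$. Also $C_m\le1$ and $c_0\le C_1\le D_1\le\xi^{1/\gamma}$. We will use

$$D(q_\alpha\|q_{\alpha'})\le D_1,\qquad \int\sqrt{q_\alpha q_{\alpha'}}\le1-\tfrac12(\alpha-\alpha')^2C_m^2.\tag{2}$$

The first bound is joint convexity. The second follows from $1-\int\sqrt{qq'}\ge\frac12\mathrm{TV}(q,q')^2$ and from $C_m\le\mathrm{TV}(f_m,\bar f_m)$, the bound of the Jensen–Shannon divergence by total variation [12].

Let $W_t:=|\log(f_m/\bar f_m)(Z(t))|$ with $m=|A(t)|$. Its $\gamma$-th moment, given $\theta$, $\mathcal F_t$, and $A(t)$, is at most $\xi$. It dominates $|\log(q_\alpha/q_{\alpha'})(Z(t))|$, which justifies optional stopping below at times of finite mean.

**Lemma 1.** *Let $s\neq\emptyset$ and $\tilde s$ be disjoint subsets of $\Omega$. Put*

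$$Y_t:=\sqrt{\rho_t(\tilde s)/\rho_t(s)},\qquad d_t:=\big(\rho_t(A(t)|s)-\rho_t(A(t)|\tilde s)\big)^2C_{|A(t)|}^2,$$

*with $d_t:=0$ if $\tilde s$ is empty. For any policy and any stopping time $\sigma$, on $\{\sigma<\infty\}$,*

$$\mathbb E_s\Big[\sum_{t\ge\sigma}d_tY_t\,\Big|\,\mathcal F_\sigma\Big]\le2Y_\sigma.$$

*Proof:* By Bayes' rule and (2), $\mathbb E_s[Y_{t+1}\mid\mathcal F_t,A(t)]\le(1-d_t/2)Y_t$. Sum over $t$ and use $Y_t\ge0$. ∎

Let

$$U_t:=\log\frac{\rho_t(\theta)}{1-\rho_t(\theta)},\qquad \sigma_h:=\min\{t\le\tau:U_t\ge h\}.$$

Given $\theta$, the drift of $U_t$ lies in $[0,D_1]$ by (2), and $2^{-U_t}$ is a martingale. Call an inspection *weak* if its capacity is below $c_0/2$. Only regions larger than $N/2$ can be weak. The next lemma bounds the excess over the boundary, in the spirit of [13].

**Lemma 2.** *Let $0\le h\le\log L$, and let $n_{\rm w}$ count the weak inspections before $\sigma_h\wedge\tau$. For any policy,*

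$$\mathbb E[U_{\sigma_h}-h;\ \sigma_h<\infty]\le K\Delta+\tfrac{c_0}4\,\mathbb E[n_{\rm w}].$$

*Proof:* Condition on $\theta$, and note that $U_0<0$. Call a step *sharp* if $A(t)$ separates $\theta$ from at least half of the remaining mass. In any other step $U_t$ grows by at most $1$. Choose a constant $a\ge1$ with $\xi a^{1-\gamma}\le c_0/4$. The excess is at most

$$a+\sum_{t<\sigma_h,\ t\text{ sharp}}\big(W_t-a-(h-U_t)\big)^+.$$

The conditional mean of $(W_t-u)^+$ is at most $\xi u^{1-\gamma}$, so weak steps contribute at most $\frac{c_0}4\mathbb E[n_{\rm w}]$.

For an integer $x\ge0$, let $J_x$ count the sharp steps that are not weak and have $x<h-U_t\le x+1$. Apply Lemma 1 to $\{\theta\}$ and its complement, so that $Y_t=2^{-U_t/2}$ and $d_t\ge c_0^2/16$ at these steps. Starting once from the first such step and once from time $0$ gives

$$\mathbb E[J_x]\le K\min\{1,2^{(h+\log N-x)/2}\}.$$

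These steps therefore contribute at most $\sum_x\xi(1+x)^{1-\gamma}\mathbb E[J_x]\le K\Delta$. ∎

### B. Lower Bound

*Proof of Theorem 1:* We may assume that the policy is deterministic, declares a segment of largest mass, and has $\mathbb E[\tau]<\infty$. Put

$$\nu:=\sigma_0\wedge\tau,\qquad F:=\{\sigma_0=\infty,\ \hat\theta\ne\theta\},\qquad p:=1-P(F).$$

Let $n_{\rm w}$ count the weak inspections before $\nu$. The letter $R$ denotes nonnegative random variables with $\mathbb E[R]\le K$.

*Step 1: Decomposition by size.* Let $w_0:=1/C_1$ and $w_l:=1/C_{2^l}-1/C_{2^{l-1}}\ge0$ for $1\le l\le b$. Then

$$w_0\ge1,\qquad\sum_lw_l\le1/c_0,\qquad\sum_lw_l(\log N-l)\ge T.$$

Define $\Gamma_l:=\sum_{t<\nu}C_{|A(t)|}\mathbf 1\{|A(t)|\ge2^l\}$. An inspection of size $m$ contributes $C_m/C_{2^i}$ to $\sum_lw_l\Gamma_l$, where $i=b\wedge\lfloor\log m\rfloor$. This is at most $1$, and at most $\frac12$ if the inspection is weak. Hence

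$$\nu\ge\sum_{l=0}^bw_l\Gamma_l+\tfrac12n_{\rm w}.\tag{3}$$

*Step 2: Changes of measure.* Let $Q$ be a law for the outcomes that does not depend on $\theta$. Let $\Lambda_t^Q$ be the log-likelihood ratio of the first $t$ outcomes under $P_\theta$ against $Q$. By Bayes' rule,

$$\Lambda^Q_t=\log(N\rho_t(\theta))-\log\frac{dQ}{dP}\Big|_{\mathcal F_t}.$$

The process $dQ/dP$ is a nonnegative $P$-supermartingale starting at $1$, so it ever exceeds $2^a$ with probability at most $2^{-a}$. Thus

$$\Lambda^Q_t\ge\log(N\rho_t(\theta))-R\quad\text{for all $t$ simultaneously.}\tag{4}$$

We claim that

$$\Lambda^Q_\nu\ge\mathbf 1_{F^c}\log N-R.\tag{5}$$

If $\sigma_0<\infty$, then $\rho_\nu(\theta)\ge\frac12$. On the rest of $F^c$ we have $\nu=\tau$ and $\theta=\hat\theta$, and

$$\mathbb E[-\log\rho_\tau(\hat\theta);\theta=\hat\theta]=\mathbb E[-\rho_\tau(\hat\theta)\log\rho_\tau(\hat\theta)]\le1.$$

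On $F$, use $\log y\ge-1/y$ and $\mathbb E[1/(N\rho_\tau(\theta))]=1$. This proves (5), which we now apply to three choices of $Q$.

Fix $1\le l\le b$ and $\delta:=c_0^2/4$. Call a region *small* if it has fewer than $2^l$ segments. Let $\kappa$ be the first $t<\nu$ at which a small region contains $\theta$, with $\kappa=\nu$ if there is none. Let $n_l$ count the small inspections before $\kappa$. Under $Q_r$, the first $r$ small inspections have outcome density $q_0$, and all other inspections have $q_{1/2}$.

(i) Take $Q=\sum_{r\ge0}(1-2^{-\delta})2^{-\delta r}Q_r$. Then $\Lambda_\nu^Q\le\Lambda_\nu^{Q_{n_l}}+\delta n_l+K$. In $\Lambda_\nu^{Q_{n_l}}$, the small inspections before $\kappa$ contribute zero, because they miss $\theta$. Each has capacity at least $c_0$, and whether step $t$ is one of them is determined by $\theta$ and $\mathcal F_t$. Every other step has conditional mean $C_{|A(t)|}$. So (5) gives

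$$\mathbb E[\Gamma_0]\ge p\log N+(c_0-\delta)\mathbb E[n_l]-K.\tag{6}$$

(ii) Take $Q=Q_\infty$, for which $\mathbb E[\Lambda^Q_\kappa]\le\mathbb E[\Gamma_l]$. At any small inspection,

$$\mathbb E\big[\mathbf 1\{\theta\in A(t)\}/\rho_t(\theta)\,\big|\,\mathcal F_t\big]=|A(t)|<2^l.$$

Weight the $(r+1)$-th small inspection by $2^{-l-\delta r}$ and sum over $r$. This yields

$$\mathbb E\big[2^{-l-\delta n_l}/\rho_\kappa(\theta);\ \kappa<\nu\big]\le\sum_{r\ge0}2^{-\delta r}\le K.$$

By (4), $\Lambda^Q_\kappa\ge\log N-l-\delta n_l-R$ on $\{\kappa<\nu\}$. On $\{\kappa=\nu\}$ we have (5). Since $0\le l\le\log N$,

$$\mathbb E[\Gamma_l]\ge p(\log N-l)-\delta\,\mathbb E[n_l]-K.\tag{7}$$

(iii) Take $Q=Q_0$, for which $\mathbb E[\Lambda_\nu^Q]=\mathbb E[\Gamma_0]$, and let $c_1:=c_0^2/16$. By (2), a step multiplies $2^{-\Lambda^Q_t/2}$ by a factor whose conditional mean is at most $1$, and at most $2^{-c_1/2}$ if the step is not weak. Therefore

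$$\mathbb E\big[2^{(c_1(\nu-n_{\rm w})-\Lambda^Q_\nu)/2}\big]\le1,$$

so $\Lambda^Q_\nu\ge c_1(\nu-n_{\rm w})-R$. Using this on $F$ and (5) on $F^c$,

$$\mathbb E[\Gamma_0]\ge p\log N+c_1\mathbb E[\tau;F]-c_1\mathbb E[n_{\rm w}]-K.\tag{8}$$

Average (8) with (6), choosing in (6) the $l$ that maximizes $\mathbb E[n_l]$. Insert the result and (7) into (3). The terms in $n_l$ have a nonnegative total, since $(c_0-\delta)/2\ge\delta/c_0$. Also $w_0c_1/2\le\frac14$. With $c_2:=c_1/2$, we obtain

$$\mathbb E[\nu]\ge pT+c_2\mathbb E[\tau;F]+\tfrac14\mathbb E[n_{\rm w}]-K.\tag{9}$$

*Step 3: Time after $\nu$.* The drift bound gives

$$D_1\mathbb E[\tau-\nu]\ge\mathbb E[U_\tau-U_{\sigma_0};\ \sigma_0<\infty].$$

Let $\varepsilon:=1-\rho_\tau(\hat\theta)$. The event $U_\tau>0$ implies $\sigma_0<\infty$, and

$$\mathbb E[U_\tau^+\mid\mathcal F_\tau]\ge(1-\varepsilon)\log\frac{1-\varepsilon}\varepsilon\ge\log\frac1\varepsilon-1.$$

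Moreover, $\mathbb E[(-U_\tau)^+;\sigma_0<\infty]\le\mathbb E[2^{-U_\tau};\sigma_0<\infty]\le1$. Lemma 2 with $h=0$ now gives

$$\mathbb E[\tau-\nu]\ge\frac1{D_1}\mathbb E\Big[\log\frac1\varepsilon\Big]-\tfrac14\mathbb E[n_{\rm w}]-K\Delta.$$

Add (9) and $L\,\mathrm{Pe}=L\,\mathbb E[\varepsilon]$, and use $P(F\mid\mathcal F_\tau)\le\varepsilon$. Then $V_\pi\ge\mathbb E[\Psi]-K\Delta$, where

$$\Psi:=T+\frac1{D_1}\log\frac1\varepsilon+\varepsilon\big(L-(T-c_2\tau)^+\big).$$

*Step 4: Bounding $\Psi$.* If $L\le T$, then $\Psi\ge(1-\varepsilon)T+\varepsilon L\ge L$.

Let $L>T$ and $c_3:=c_0c_2/2$, and note that $T\le\log N/c_0$. If $L\ge2T$ or $\tau>\frac12\log N$, the coefficient of $\varepsilon$ in $\Psi$ is at least $c_3L$. Minimizing over $\varepsilon>0$ gives

$$\Psi\ge T+\frac{\log(c_3D_1L)}{D_1}\ge V^\circ-K.$$

In the remaining case, $T<L<2T$ and $\tau\le\frac12\log N$, we have $\Psi\ge L-(1-\varepsilon)T$. Since $q_0,q_1\le2q_{1/2}$, and a declaration is correct with probability at most $1/N$ under $Q_0$,

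$$\mathbb E[1-\varepsilon;\tau\le\tfrac12\log N]=P(\hat\theta=\theta,\ \tau\le\tfrac12\log N)\le N^{-1/2}.$$

As $TN^{-1/2}\le K$, we conclude that $\mathbb E[\Psi]\ge V^\circ-K$. ∎

### C. Upper Bound

In this part the policy is $\pi_{SQ}$. Its regular steps nearly bisect the belief, but part of the information they gather concerns fine details of the location and does not help the squares shrink. The main task is to show that this part is bounded at every level (Lemma 5). The lemmas are stated for vertical steps and hold equally for horizontal ones.

For a vertical strip $s$, let $s^-$ and $s^+$ be the parts of the image to its left and right. Call step $t$ *effective for $s$* if it is a regular vertical step with $\rho_t(s)<0.99$, or an exceptional vertical step with $X'=s$.

**Lemma 3.** *If step $t$ is effective for $s$, there are a square $A$, selected with probability at least $\frac14$, and $\tilde s\in\{s^-,s^+\}$ such that*

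$$\rho_t(\tilde s)\ge0.005\qquad\text{and}\qquad|\rho_t(A|s)-\rho_t(A|\tilde s)|\ge0.03.$$

*Proof:* Drop the index $t$. By reflection, assume $\rho(s^-)\ge\rho(s^+)$. Then $\rho(s^-)\ge0.005$ and $\rho(s^+)\le\frac12$.

In an exceptional step, $X'\cap G$ has mass at least $0.485$, and its height is at most $16$ times its width. The inspected square therefore has mass at least $0.03$, and it misses $s^-$.

In a regular step, let $B:=X\cap G$, so that $\rho(B)\ge0.98$. Let $a^-$ be the rightmost column of $A_1^-$ and $a^+$ the leftmost column of $A_1^+$. Then $A_0^-$ lies strictly left of $a^-$, contains all of $B$ strictly left of $a^-$, and has mass below $\frac12$. The mirrored statements hold for $A_0^+$. Let $s$ occupy columns $u,\dots,v$.

If $a^-<u$, then $A_1^-\subseteq s^-$ and we take $(A_1^-,s^-)$. Otherwise $A_0^-\supseteq B\cap s^-$, so $\rho(s^-)<0.52$. Three cases remain.

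1. *$\rho(s^+)\ge0.1$.* Then $\rho(A_0^-|s^-)\ge0.8$. If $a^-\le v$, then $A_0^-$ misses $s^+$. If $a^->v$, it contains $B\setminus s^+$, of mass at least $0.48$. Either way $\rho(A_0^-\cap s^+)\le0.02$, so $\rho(A_0^-|s^+)\le0.2$. Hence $\rho(A_0^-|s)$ differs by at least $0.3$ from one of these two values.
2. *$\rho(s^+)<0.1$ and $a^+\ge u$.* Then $A_1^+$ misses $s^-$, and $\rho(A_1^+|s)\ge0.4$.
3. *$\rho(s^+)<0.1$ and $a^+<u$.* Then $A_0^+\supseteq B\setminus s^-$, so $0.46\le\rho(B\setminus s^-)<0.5$. It follows that $\rho(s^-)\ge0.48$ and $\rho(A_0^+\cap s^-)\le0.04$. Thus $\rho(A_0^+|s^-)\le0.1$, whereas $\rho(A_0^+|s)\ge0.36$. ∎

Apply Lemma 1 to $(s,s^-)$ and $(s,s^+)$, and add. By Lemma 3, for every stopping time $\sigma$,

$$\mathbb E_s\Big[\sum_{t\ge\sigma,\ t\text{ effective for }s}\rho_t(s)^{-1/2}\,\Big|\,\mathcal F_\sigma\Big]\le K\rho_\sigma(s)^{-1/2}.\tag{10}$$

Starting (10) at the first step counted below gives, for every $u>0$,

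$$\mathbb E_s\,\#\{t\ge\sigma\text{ effective for }s:\ u/2<\rho_t(s)\le u\}\le K\,P_s(\sigma<\infty).\tag{11}$$

Call a vertical step a *$k$-border step* if $S_t\ge k$ and the level-$k$ strip containing $X$ has fewer than $\lambda$ columns on some side of $X$. The exceptional vertical steps are the $0$-border steps.

**Lemma 4.** *For each $j<n$, the expected number of vertical steps of scale $j$ is at most $K$. For each $k$, the expected number of $k$-border steps is at most $K$.*

*Proof:* Fix a strip $s$ of level $j+1$. Vertical steps of scale $j$ with $X'=s$ are effective for $s$ and have $\rho_t(s)\ge0.495$. Their expected number is therefore at most $P(\theta\in s)/0.495$ times their expected number under $P_s$. By (11), this is at most $KP(\theta\in s)$. Summing over $s$ proves the first claim.

In a $k$-border step of scale $j$, $X'$ lies within $6M2^{-j}$ columns of an edge of a level-$k$ strip. The strips $s$ in such positions have total prior probability at most $12\cdot2^{k-j}$. Summing over them and over $j\ge k$ proves the second claim. ∎

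In a regular vertical step, call a vertical strip *critical* if it contains one of the columns $a^-$, $a^--\lambda$, $a^+$, $a^++\lambda$. Each level has at most four critical strips. The columns of any other strip lie all inside or all outside the column range of $A(t)$. Let $\mu_k(t)$ be the total mass of the critical strips of level $k$, and put

$$\Phi_k:=\mathbb E\sum_{t\text{ regular vertical},\ S_t<k}\mu_k(t).$$

**Lemma 5.** *$\Phi:=\max_{1\le k\le n}\Phi_k\le K$.*

*Proof:* By Lemma 4, $\Phi$ is finite. We bound $\Phi$ in terms of itself.

Fix $k$. Then $\Phi_k$ is the expected sum of terms $\rho_t(s)$ over pairs $(t,s)$ with $s$ critical of level $k$. Let $\Phi_{k,i}$ be the part with $2^{-i-1}<\rho_t(s)\le2^{-i}$, where $i\ge0$. A regular vertical step with $S_t<k$ is effective for every vertical strip of level $k$. Since $\rho_t(s)=P(\theta\in s\mid\mathcal F_t)$, (11) gives

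$$\Phi_{k,i}\le K.\tag{12}$$

For $i\ge1$ we need a better bound. Put $r:=i^2+i+3$ and $k':=k-r$. By Lemma 4, the terms with $S_t\ge k'$ contribute at most $Kr2^{-i}$. If $k'\le0$, there are no other terms.

Suppose that $k'\ge1$. Let $s'$ be the level-$k'$ strip containing $s$, and let $\zeta(s')$ be the first time that $s'$ is heavy. We divide the terms with $S_t<k'$ into two groups.

*Terms with $t\ge\zeta(s')$.* For fixed $t$ and $s'$, their sum is at most

$$\min\{\rho_t(s'),4\cdot2^{-i}\}\le2^{1-i/2}\rho_t(s')\,\rho_t(s')^{-1/2}.$$

These steps are effective for $s'$. By (10), started at $\zeta(s')$, the group contributes at most $K2^{-i/2}$.

*Terms with $t<\zeta(s')$.* Let $\sigma(s)$ be the first time before $\zeta(s')$ at which $\rho_t(s)>2^{-i-1}$. By (11), the group contributes at most $K\eta$, where

$$\eta:=\sum_sP(\theta\in s)\,P_s(\sigma(s)<\infty).$$

To bound $\eta$, fix a horizon $t_0$. Let $\mathcal D_s$ be the divergence $D(P_s\|P_{s'})$ for the history up to $\sigma(s)\wedge\zeta(s')\wedge\tau\wedge t_0$. On $\{\sigma(s)\le t_0\}$, the likelihood ratio is

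$$\frac{\rho_{\sigma(s)}(s)}{\rho_{\sigma(s)}(s')}\cdot\frac{|s'|}{|s|}\ge2^{-i-1}2^{r-2}=2^{i^2}.$$

Data processing on this event gives

$$\mathcal D_s\ge i^2P_s(\sigma(s)\le t_0)-1.\tag{13}$$

For an upper bound, note that the row of the target is uniform under both $P_s$ and $P_{s'}$. By convexity, conditioning both laws on the same row and averaging can only increase the divergence. Say that $A(t)$ *splits* $s'$ if it contains some but not all of a row of $s'$. Given the row, a step that does not split $s'$ has the same outcome density under both laws. Any other step adds at most $D_1$, by (2). The chain rule therefore gives

$$\mathcal D_s\le D_1\,\mathbb E_s\,\#\{t<\zeta(s'):A(t)\text{ splits }s'\}.\tag{14}$$

Before $\zeta(s')$ the strip $s'$ is not heavy, so the following steps do not split it:

- A confirming step, whose region lies in the heavy vertical strip of level $k'$.
- A regular vertical step with $S_t\ge k'$ that is not a $k'$-border step, for the same reason.
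- A regular horizontal step. Its columns are those of a heavy vertical strip, which is either a union of level-$k'$ strips or contained in the heavy one.

Thus a splitting step is exceptional, or a $k'$-border step, or a regular vertical step with $S_t<k'$ in which $s'$ is critical. Average (14) with weights $P(\theta\in s)$. The first two kinds of step have expected number at most $K$ by Lemma 4, and the third has expected number at most $\Phi_{k'}$. Combining this with (13) and letting $t_0\to\infty$, we get $\eta\le K(1+\Phi)/i^2$.

Altogether, for $i\ge1$,

$$\Phi_{k,i}\le K(i^2+i+3)2^{-i}+K2^{-i/2}+K(1+\Phi)/i^2.$$

Use (12) for $i\le i_0$ and this bound for $i>i_0$, and maximize over $k$. The result is

$$\Phi\le K(i_0+1)+K(1+\Phi)/i_0,$$

where $K$ does not depend on $i_0$. Taking $i_0=\lceil2K\rceil$ proves the lemma. ∎

*Proof of Theorem 2:* The stopping rule gives $L\,\mathrm{Pe}<1$. By Lemma 4, the expected number of exceptional steps is at most $K$. It remains to count regular and confirming steps.

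*Regular steps.* For $1\le k\le n$, let $\theta_k$ be the pair of level-$k$ strips containing $\theta$. Its entropy is at most $2k$. Consider a regular step with $S_t<k$, and condition on $\mathcal F_t$ and $A(t)$.

The mutual information $I(\theta;Z(t))$ is a concave function of $\rho_t(A(t))$. It vanishes at $0$ and $1$, and equals $C_{|A(t)|}$ at $\frac12$. By construction, $|\rho_t(A(t))-\frac12|$ is at most the mass of column $a^-$ or $a^+$, hence at most $\mu_k(t)$. So

$$I(\theta;Z(t))\ge C_{|A(t)|}-2\mu_k(t).$$

Outside the critical strips, $\theta_k$ determines whether $\theta\in A(t)$. Hence $I(\theta;Z(t)\mid\theta_k)\le\mu_k(t)$, and

$$I(\theta_k;Z(t))\ge C_{|A(t)|}-3\mu_k(t).$$

The expected total information about $\theta_k$ cannot exceed its entropy. Lemma 5, applied in both directions, gives

$$\mathbb E\sum_{t\text{ regular},\ S_t<k}C_{|A(t)|}\le2k+K,\qquad1\le k\le n.\tag{15}$$

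Since $N<2^{b+2}$, a regular square of scale $j$ has at most $\min\{N/4,\,16N4^{-j}\}\le2^{i_j}$ segments, where $i_j:=b\wedge(b+6-2j)$. Put $\hat C_j:=C_{2^{i_j}}$, and let $e_j$ be the expected number of regular steps of scale $j$. By (15),

$$\sum_{j<k}(\hat C_je_j-2)\le K\qquad\text{for every }k\le n.$$

The weights $1/\hat C_j$ are nonincreasing and at most $1/c_0$, so summation by parts yields

$$\sum_{j<n}e_j\le\sum_{j<n}\frac2{\hat C_j}+K\le T+K.$$

For the last inequality, the terms with $j\le3$ total at most $8/c_0$. Each term with $j\ge4$ is at most the sum of the terms of $T$ with indices $i_j$ and $i_j+1$, and these pairs of indices are disjoint.

*Confirming steps.* A confirming step that inspects $\theta$ occurs at a time $t\ge\sigma_0$, and in it $U_t$ has drift exactly $D_1$. The drift is nonnegative in all other steps, and $U_t<\log L$ for $t<\tau$. No inspection is weak. Apply optional stopping between $\sigma_0$ and $\tau\wedge t_0$, use Lemma 2 with $h=\log L$, and let $t_0\to\infty$. The expected number of these steps is at most $\log L/D_1+K\Delta$.

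The expected number of confirming steps that miss $\theta$ equals

$$\mathbb E\sum_{t\text{ confirming}}\big(1-\rho_t(A(t))\big)=\mathbb E\sum_{t\text{ confirming}}\mathbf 1\{A(t)=\{\theta\}\}\,2^{-U_t}.$$

In the last sum $2^{-U_t}\le2^{-U_t/2}$. Lemma 1, applied to $\{\theta\}$ and its complement from time $\sigma_0$, bounds it by $2/c_0^2$.

Adding the counts gives $\mathbb E[\tau]\le T+\log L/D_1+K\Delta$. ∎

### D. Examples and the Quadtree

*Proof of Examples 1 and 2:* In Example 1, put $k=b+1-i$, so that $2^{-k-1}<2^i/N\le2^{-k}$. By monotonicity and telescoping, $T$ differs from $\sum_{k=1}^{b+1}1/c(2^{-k})$ by at most $1/c_0$. The remaining claims follow from $c(2^{-k})\to C_{\max}$ and the integral test.

In Example 2, enlarging the region amounts to adding independent Gaussian noise, so Assumption 2 follows from data processing. The other assumptions hold because the noise is Gaussian with variance in $[1,2]$. Finally, $T$ is a Riemann sum of a bounded increasing function, with $C_{\max}=c(0)$ and $C_{\min}=c(1)$. ∎

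*Proof of Proposition 1:* Assume $\mathbb E[\tau]<\infty$, and let $J$ count the inspections of mass at most $\frac14$. Each of them has mutual information at most $C-\beta$. By Fano's inequality,

$$C\,\mathbb E[\tau]-\beta\,\mathbb E[J]\ge(1-\mathrm{Pe})\log N-1.$$

Say that a quadtree square of level $k<n$ is *entered* when a square strictly inside it is first inspected. Until then the belief is uniform on it. Hence the level-$k$ square containing $\theta$ is never entered with probability at most $\frac43\mathrm{Pe}$.

The squares entered in one step are nested, and the belief is uniform on the largest. Their masses therefore sum to at most $\frac43$, and the inspected square has mass at most $\frac14$. Consequently $\frac43\mathbb E[J]\ge n(1-\frac43\mathrm{Pe})$. Since $n=\frac12\log N$ and $\beta\le1$,

$$C\,\mathbb E[\tau]+2\,\mathrm{Pe}\log N\ge(1+3\beta/8)\log N-1.$$

Divide by $C$ and use $L\ge2\log N/C$. ∎

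## References

[1] M. Naghshvar and T. Javidi, "Two-dimensional visual search," in *IEEE International Symposium on Information Theory (ISIT)*, 2013.

[2] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," *IEEE Transactions on Information Theory*, vol. 64, no. 4, pp. 2690–2705, 2018.

[3] S.-E. Chiu and T. Javidi, "Low complexity sequential search with size-dependent measurement noise," *IEEE Transactions on Information Theory*, vol. 67, no. 9, pp. 5731–5748, 2021.

[4] L. Zhou and A. Hero, "Achievable resolution limits for the noisy adaptive 20 questions problem," in *IEEE International Symposium on Information Theory (ISIT)*, 2021, pp. 784–789.

[5] C. Sun and L. Zhou, "Privacy-resolution tradeoff for adaptive noisy twenty questions estimation," 2026, arXiv:2601.16825.

[6] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Problems of Information Transmission*, vol. 12, no. 4, 1976.

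[7] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Transactions on Information Theory*, vol. 57, no. 8, pp. 4903–4925, 2011.

[8] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," 2026, arXiv:2609.11368.

[9] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Transactions on Information Theory*, vol. 9, no. 3, pp. 136–143, 1963.

[10] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Problems of Information Transmission*, vol. 10, no. 3, 1974.

[11] P. Berlin, B. Nakiboğlu, B. Rimoldi, and E. Telatar, "A simple converse of Burnashev's reliability function," *IEEE Transactions on Information Theory*, vol. 55, no. 7, pp. 3074–3080, 2009.

[12] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Transactions on Information Theory*, vol. 37, no. 1, pp. 145–151, 1991.

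[13] G. Lorden, "On excess over the boundary," *Annals of Mathematical Statistics*, vol. 41, pp. 520–527, 1970.
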